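\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\title{Mean Field Models of Electricity Production\\ with Nonconvex Investment Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
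\maketitle

\begin{abstract}
Fixed charges, indivisible equipment and volume discounts make the cost of renewable capacity nonconvex. We study the mean field model of Carmona, Dayan{\i}kl{\i} and Lauri\`ere, in which producers facing a carbon tax invest once in renewables and then adjust their fossil production over time. Their existence and uniqueness theorems require a convex investment cost $p$ with bounded and continuous $(p')^{-1}$. We allow any nonnegative lower semicontinuous $p$, together with common noise, convex constraints, and a continuous, strictly decreasing price of linear growth. We first prove that a mixed equilibrium exists and that its mean field flow is unique. We then identify a constant $a>0$ such that there is exactly one pure equilibrium when $p(r)+ar^2$ is convex. Without constraints, this convexity is also necessary for a pure equilibrium to exist at every level of investment subsidy. Parallel results hold for the social optimum when revenue is strictly concave. Finally, for an affine price and no constraints, we show that the $n$-player game has pure open-loop Nash equilibria for every such $p$. In all of them, investments and average production converge to those of one mean field equilibrium, the one whose investment has the least variance. The average investment converges at the optimal rate $1/n$.
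\end{abstract}

{\small\noindent\textbf{Keywords.} Mean field games; Mean field control; Carbon emission; Nonconvex costs; Equilibrium selection}

\section{Introduction}\label{sec:intro}

A carbon tax lowers the emissions of the electricity sector in large part by inducing producers to build solar and wind farms. The cost of such a project is rarely a convex function of its size. A grid connection has to be paid for whatever the capacity, turbines come in whole units, and large orders are discounted. Identical producers may then have good reasons to make different choices, and a model in which they all invest the same amount may have no equilibrium.

Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{CDL} introduced a mean field model in which each producer has two controls: a renewable capacity $R$, bought at time $0$ at the price $p(R)$, and the ramping rate $(N_t)_t$ of a fossil fuel plant. Their main results \cite[Theorems 3.3 and 3.5]{CDL} state that the mean field game (MFG) and the mean field control (MFC) problem each have a solution with a unique mean field flow, provided that $p$ is convex and $(p')^{-1}$ is bounded, continuous and monotone. In their model the price of electricity is affine, the weather is independent across producers, and production is unconstrained.

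We remove these assumptions on $p$ and determine how much convexity is really needed. Renewable output has to be balanced by ramping the fossil fuel plant or by paying for the mismatch with demand. The least cost of doing so adds a term $aR^2$ to the cost of the investment, and the relevant function turns out to be $\phi(R)=p(R)+aR^2$. Our results hold for any horizon, any nonnegative lower semicontinuous $p$, and any square integrable renewable yield whose average over the producers is not identically zero.
\begin{enumerate}
\item With common noise, closed convex constraints, and a continuous, strictly decreasing price of linear growth, there is a mixed equilibrium and the equilibrium flow is unique. If $\phi$ is convex, there is exactly one pure equilibrium (Theorem~\ref{thm:mfg}).
\item Without constraints, we describe all equilibria, and we show that a pure one exists for every investment subsidy \emph{if and only if} $\phi$ is convex (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:mfc} gives the corresponding results for the social planner when revenue is strictly concave.
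\item Without constraints and with an affine price, the open-loop $n$-player game always has a pure Nash equilibrium. It is unique for all $n$ and all subsidies if and only if $\phi$ is convex (Theorem~\ref{thm:finite}). For every $p$, the finite games select a single MFG equilibrium, which has at most two investment levels, even when the MFG has a continuum of equilibria (Theorem~\ref{thm:select}).
\end{enumerate}
All three statements apply to the model of \cite{CDL}.

MFGs originate in \cite{HMC,LL}. Our existence proof minimizes a potential over probability measures on strategies, and this method is not new. The use of market surplus as a potential appears in \cite{LP}, equilibria as distributions in \cite{MC}, potential MFGs with a price interaction in \cite{BHP,HS}, and the relaxation of nonconvex aggregative problems in \cite{LiuP}. The potential of the finite game is that of the linear Cournot game \cite{MS}. Static games with nonconvex costs are studied in \cite{Novshek,Todd,LOW}, and subsequential limits of Nash equilibria in \cite{BC}. Our main contributions are the exact threshold $a$ and the selection theorem.

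Selection of MFG equilibria by finite games was established for particular models in \cite{CDFP,DF}. More recently, Cecchin and Dianetti \cite{CD} proved for a class of linear-quadratic potential games that the limits minimize the potential. Daudin, Jackson and Seeger \cite{DJS} proved this for submodular potential games and generic initial conditions, for which the minimizer is unique. That principle gives no selection in our model, since every equilibrium minimizes the potential. The finite games choose among the minimizers by a mechanism which can fail in a static Cournot game (Remark~\ref{rem:static}).

Among the related energy models, \cite{DL} treats several populations and regulators, without an investment decision and on a short horizon. Renewable investment under common noise is studied in \cite{EGG} and, in continuous time with a quadratic adjustment cost, in \cite{CW}. A static investment game is proposed in \cite{Sezer}. In the entry and exit game of \cite{ADT}, as here, identical producers may act differently and the equilibrium price is unique.

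Section~\ref{sec:model} presents the model and the equilibrium notions. Section~\ref{sec:main} states the results on the mean field problems, and Section~\ref{sec:finite} those on the finite game. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Mean Field Model for the Producers}\label{sec:model}

\subsection{The $n$-Player Model}

Fix $T>0$ and two filtered probability spaces $\Omega^0$ and $\Omega^1$ with countably generated $\sigma$-fields. They carry the common noise and the private noise of one producer. Products of these spaces are given the product measure and filtration. Let $\HH^0$, $\HH$ and $\HH^n$ be the Hilbert spaces of square integrable, progressively measurable processes on $\Omega^0$, $\Omega^0\times\Omega^1$ and $\Omega^0\times(\Omega^1)^n$, with $\langle X,Y\rangle=\EE\int_0^TX_tY_t\,dt$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. A bar over a process or a random variable denotes integration over all private noises, and $x^{(n)}=\frac1n\sum_{i=1}^nx^i$ denotes an average over the producers.

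The data are the demand $D\in\HH^0$, the yield $\xi\in\HH$ of one unit of renewable capacity, and the terminal pollution $\chi\in L^2(\Omega^0\times\Omega^1)$ of a producer who does not ramp. We write $\xi^i,\chi^i$ for $\xi,\chi$ evaluated at $(\omega^0,\omega^i)$. Producer $i$ chooses a number $R^i\ge0$ before any noise is observed, and a ramping rate $N^i\in\HH^n$. With
\[
(IN)_t=\kappa_1\int_0^tN_u\,du,\qquad LN=\delta\int_0^T(T-t)N_t\,dt,
\]
the fuel use, production and terminal pollution of this producer are
\begin{equation}\label{eq:dyn}
\tilde N^i_t=\tilde n_0+\int_0^tN^i_u\,du,\qquad Q^i=q_0+IN^i+R^i\xi^i,\qquad P^i_T=\chi^i+LN^i,
\end{equation}
where $\tilde n_0,q_0$ are constants. The expected cost is
\begin{equation}\label{eq:ncost}
C^i=\EE\Big[\int_0^T\Big(\underbracket{c_1|N^i_t|^2+p_1\tilde N^i_t}_{\text{Term 1}}+\underbracket{c_2|Q^i_t-D_t|^2}_{\text{Term 2}}-\underbracket{\Pi_t(Q^{(n)}_t)Q^i_t}_{\text{Term 3}}\Big)dt+\underbracket{\tau|P^i_T|^2}_{\text{Term 4}}\Big]+\underbracket{p(R^i)-sR^i}_{\text{Term 5}},
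\end{equation}
with $c_1,c_2,\kappa_1>0$ and $p_1,\tau,\delta\ge0$. Term~1 is the cost of ramping and fuel, and Term~2 is the penalty for missing the demand. Term~3 is the revenue, where the price $\Pi_t(q)$ is progressively measurable on $\Omega^0$ for each $q$. Term~4 is the carbon tax. Term~5 is the investment cost, net of a unit subsidy $s\in\RR$ (a levy if $s<0$). The value $p(r)=+\infty$ means that the size $r$ is unavailable, and we set $p=+\infty$ on $(-\infty,0)$. We call the price \emph{affine} if $\Pi_t(q)=h_t-\gamma q$ with $h\in\HH^0$ and $\gamma>0$.

\begin{remark}\label{rem:ref}
The model of \cite{CDL} has no common noise, $s=0$, and the affine price $\Pi_t(q)=c_3(\rho_0+\rho_1(D_t-q))$. Its private noise is a pair of independent Wiener processes $(\check W,W)$, and
\[
\xi_t=\kappa_2\big(\sin(\alpha t)+S_t-\theta\big),\qquad \chi=p_0+Te_0+\sigma_1\int_0^TW_t\,dt,
\]
where $\kappa_2,\alpha>0$, $dS_t=(\theta-S_t)dt+\sigma_0d\check W_t$ and $S_0=\theta$.
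\end{remark}

\subsection{The Mean Field Model}

A representative producer chooses $u=(N,R)$ in a closed convex set $\cA\subset\HH\times\RR_+$, and the states are given by \eqref{eq:dyn} without the index $i$. The set $\cA$ can impose, for instance, a ramping limit, a capacity constraint $0\le\tilde N_t\le\tilde n_{\max}$, or the constraint $Q_t\geq0$. The model is \emph{unconstrained} if $\cA=\HH\times\RR_+$, as in \cite{CDL}. Given a mean field flow $m\in\HH^0$, the cost is
\begin{equation}\label{eq:cost}
\begin{aligned}
C(u;m)&=F(u)+p(R)-sR-\langle\Pi(m),\bar Q(u)\rangle,\\
F(u)&=c_1\|N\|^2+p_1\langle1,\tilde N\rangle+c_2\|Q-D\|^2+\tau\|P_T\|^2.
\end{aligned}
\end{equation}

\subsection{Equilibrium Notions}

A \emph{mixed strategy} is a Borel probability measure $\nu$ on $\cA$ with $\int(\|N\|^2+R^2+p(R))\,d\nu<\infty$. It describes how the population splits between strategies at time $0$. Its flow is $\bar Q(\nu)=\int\bar Q(u)\,\nu(du)$, and its \emph{investment law} is the law of $R$ under $\nu$. It is \emph{pure} if it is a Dirac mass.

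\begin{definition}[MFG Equilibrium]
A mixed strategy $\nu$ is an MFG equilibrium if $\nu$-almost every $u$ minimizes $C(\cdot\,;\bar Q(\nu))$ over $\cA$.
\end{definition}

\begin{definition}[MFC Optimum]
An MFC optimum is a minimizer of $\int C(u;\bar Q(\nu))\,\nu(du)$ over all mixed strategies. A restricted MFC optimum is a minimizer over pure strategies only.
\end{definition}

The notions used in \cite{CDL} are the pure MFG equilibrium and the restricted MFC optimum.

\begin{definition}[$n$-Player Nash Equilibrium]
A profile $(N^i,R^i)_{i\le n}$ in $(\HH^n\times\RR_+)^n$ with finite costs is a (pure, open-loop) Nash equilibrium if no producer $i$ can lower $C^i$ by changing $(N^i,R^i)$ alone.
\end{definition}

\section{Main Theoretical Results}\label{sec:main}

\begin{condition}\label{cond}
\begin{enumerate}
\item $p:\RR_+\to[0,+\infty]$ is lower semicontinuous, and $p(R)<\infty$ for some $(N,R)\in\cA$.
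\item $q\mapsto\Pi_t(q)$ is continuous and strictly decreasing, and $|\Pi_t(q)|\le k_t+C_0|q|$ for some $k\in\HH^0$ and some constant $C_0$.
\item $\bar\xi\neq0$ in $\HH^0$.
\end{enumerate}
\end{condition}

Items (ii) and (iii) always hold in the model of Remark~\ref{rem:ref}. For $c>0$ and $\zeta\in\HH$, the least cost of balancing the output $\zeta$ under the mismatch penalty $c$ is
\begin{equation}\label{eq:E}
\cE_c(\zeta)=\min_{N\in\HH}\big\{c_1\|N\|^2+c\|IN+\zeta\|^2+\tau\|LN\|^2\big\}.
\end{equation}
We set
\begin{equation}\label{eq:a}
a=\cE_{c_2}(\xi)>0,\qquad \phi(r)=p(r)+ar^2 .
\end{equation}
The constant $a$ does not depend on the price, the demand or the constraints. A function with values in $(-\infty,+\infty]$ is called strictly convex if its domain is an interval, possibly a point, on which it is strictly convex.

\begin{theorem}\label{thm:mfg}
Under Condition~\ref{cond}, the following hold for every $T>0$ and $s\in\RR$.
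\begin{enumerate}
\item An MFG equilibrium exists, and all MFG equilibria have the same flow.
\item If $\phi$ is convex, there is exactly one pure MFG equilibrium.
\item If $\phi$ is strictly convex, in particular if $p$ is convex, this is the only MFG equilibrium.
\end{enumerate}
\end{theorem}

To describe all equilibria of the unconstrained model, let $\hat\phi$ be the largest lower semicontinuous convex minorant of $\phi$, and define
\begin{equation}\label{eq:B}
\begin{gathered}
\Psi(m)=-\EE\int_0^T\!\!\int_0^{m_t}\Pi_t(q)\,dq\,dt,\qquad
B(r)=\min_{N\in\HH}\big\{F(N,r)+\Psi(\bar Q(N,r))\big\}-ar^2,\\
\cZ(y)=\argmin_{r\in\RR}\{\phi(r)-yr\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:sharp}
Suppose that Condition~\ref{cond} holds and that the model is unconstrained.
\begin{enumerate}
\item The function $B$ is finite and strictly convex on $\RR$, and $\hat\phi(r)+B(r)-sr$ has a unique minimizer $\bar R$. There is $y\in\RR$ such that
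\begin{equation}\label{eq:y}
s-y\in\partial B(\bar R),\qquad \bar R\in\conv\cZ(y).
\end{equation}
Taking the investment law is a bijection from the MFG equilibria onto the probability measures on $\cZ(y)$ with mean $\bar R$. A pure equilibrium exists if and only if $\bar R\in\cZ(y)$.
\item A pure MFG equilibrium exists for every $s\in\RR$ if and only if $\phi$ is convex. If $\phi$ is not convex, there is a nondegenerate interval of subsidies for which none exists.
\end{enumerate}
\end{theorem}

The next result extends the characterization in \cite[Theorem 3.1]{CDL} to nonconvex and nonsmooth costs. The term $a(r-R)^2$ plays the part of the second order term in Peng's maximum principle \cite{Peng}.

\begin{theorem}\label{thm:char}
Suppose that Condition~\ref{cond} holds and that the model is unconstrained. Let $(N,R)\in\cA$ with $p(R)<\infty$, and put $\Lambda=2c_2(Q-D)-\Pi(\bar Q)$. Then $(N,R)$ is a pure MFG equilibrium if and only if
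\begin{equation}\label{eq:char}
\begin{aligned}
N_t&=-\frac1{2c_1}\EE\Big[\int_t^T(\kappa_1\Lambda_u+p_1)\,du+2\tau\delta(T-t)P_T\,\Big|\,\mathcal F_t\Big]\quad\text{for a.e. }t,\\
R&\in\argmin_{r\ge0}\big\{p(r)+(\langle\Lambda,\xi\rangle-s)r+a(r-R)^2\big\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
In the model of Remark~\ref{rem:ref}, let $dY^1_t=-\Lambda_tdt+Z^{1,1}_td\check W_t+Z^{1,2}_tdW_t$ with $Y^1_T=0$. It\^o's formula for $Y^1\xi$ gives
\[
\langle\Lambda,\xi\rangle=\kappa_2\,\EE\int_0^T\Big[Y^1_t\big(\alpha\cos(\alpha t)+\theta-S_t\big)+\sigma_0Z^{1,1}_t\Big]dt .
\]
The term $\sigma_0Z^{1,1}$ arises because $R$ multiplies the noise. It is missing from formula (3.2) in the arXiv version of \cite{CDL}. Our proofs do not use that formula.
\end{remark}

For the social planner, let $\Psi^{\rm mfc}(m)=-\langle\Pi(m),m\rangle$, and define $B^{\rm mfc}$ by \eqref{eq:B} with $\Psi^{\rm mfc}$ in place of $\Psi$.

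\begin{theorem}\label{thm:mfc}
Suppose that Condition~\ref{cond} holds and that $q\mapsto q\Pi_t(q)$ is strictly concave, as it is for an affine price.
\begin{enumerate}
\item Theorem~\ref{thm:mfg} and, in the unconstrained model, Theorem~\ref{thm:sharp} hold with MFC optima in place of MFG equilibria and $B^{\rm mfc}$ in place of $B$.
\item A restricted MFC optimum exists, and it is unique if $\phi$ is convex.
\item In the unconstrained model, the restricted MFC optimum is unique for all but countably many $s$. It is unique for every $s$ if and only if $\phi+B^{\rm mfc}$ is strictly convex.
\end{enumerate}
\end{theorem}

For an affine price, Lemma~\ref{lem:affine} shows that, up to additive constants, $B(r)=br^2-\ell r$ and $B^{\rm mfc}(r)=b^{\rm mfc}r^2-\ell^{\rm mfc}r$, where
\begin{equation}\label{eq:b}
b=\cE_{c_2+\gamma/2}(\bar\xi)-\cE_{c_2}(\bar\xi)>0,\qquad b^{\rm mfc}=\cE_{c_2+\gamma}(\bar\xi)-\cE_{c_2}(\bar\xi)>0 .
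\end{equation}
Thus, in the model and with the definitions of \cite{CDL}, \emph{the game has a unique solution for every subsidy exactly when $p(r)+ar^2$ is convex, and the control problem does exactly when $p(r)+(a+b^{\rm mfc})r^2$ is strictly convex.}

\begin{remark}[Long horizons]\label{rem:long}
By \eqref{eq:E}, $a$ is nondecreasing in the tax $\tau$ and in the penalty $c_2$. In the model of Remark~\ref{rem:ref}, we show in the appendix that
\begin{equation}\label{eq:alow}
a\ge\frac{c_1c_2\alpha^2\kappa_2^2}{2(c_1\alpha^2+c_2\kappa_1^2)}\Big(T-\frac{\pi}{\alpha}\Big).
\end{equation}
Hence every $p$ which is $C^2$ on an interval $[0,R^{\max}]$ and infinite beyond it, even a concave one, gives a unique equilibrium and a unique optimum, both pure, once $T$ is large enough.
\end{remark}

\begin{remark}[Fixed charges]\label{rem:fixed}
Take the unconstrained model with an affine price and $p(r)=k\mathbf 1_{r>0}+p_2r$, where $k,p_2>0$. The set $\cZ(y)$ is a singleton except at $y_0=p_2+2\sqrt{ka}$, where it equals $\{0,\sqrt{k/a}\}$. By Theorem~\ref{thm:sharp}, there is no pure equilibrium exactly when
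\[
\lambda:=\frac{\ell+s-y_0}{2b\sqrt{k/a}}\in(0,1).
\]
The equilibrium is then unique. A fraction $\lambda$ of the producers builds a farm of size $\sqrt{k/a}$, and the others build nothing.
\end{remark}

\begin{remark}[Constraints]\label{rem:anylaw}
By Theorem~\ref{thm:sharp}, the unconstrained model always has an equilibrium with at most two investment levels. This fails under constraints. We show in the appendix that, with common noise and the constraint $\tilde N\ge0$, every probability measure on $[0,1]$ is the only equilibrium investment law for suitable data.
\end{remark}

\section{Models with Finitely Many Producers}\label{sec:finite}

We now return to the game \eqref{eq:ncost}, in which producers do not randomize.

\begin{theorem}\label{thm:finite}
Suppose that Condition~\ref{cond} holds, that the model is unconstrained and that the price is affine.
\begin{enumerate}
\item For every $n\geq1$ and $s\in\RR$, the $n$-player game has a Nash equilibrium.
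\item In any Nash equilibrium, no point of $\bigcup_{y'\in\RR}\cZ(y')$ lies strictly between the investments of two producers.
\item The Nash equilibrium is unique for all $n$ and all $s$ if and only if $\phi$ is convex.
\end{enumerate}
\end{theorem}

Fix $s$, and let $\bar R$ and $y=\ell+s-2b\bar R$ be as in Theorem~\ref{thm:sharp}. The points of $\cZ(y)$ adjacent to $\bar R$ are
\[
r_-=\max\{z\in\cZ(y):z\le\bar R\},\qquad r_+=\min\{z\in\cZ(y):z\ge\bar R\}.
\]
Let $\mu^*$ be the law on $\{r_-,r_+\}$ with mean $\bar R$. Since $(z-r_-)(z-r_+)\ge0$ on $\cZ(y)$, with equality only at $r_\pm$, this is the unique equilibrium investment law of least variance. We denote by $m$ the equilibrium flow, by $\mathcal W_1$ the Wasserstein distance of order one, and we put
\[
e(r)=\phi(r)-yr-\min_z\{\phi(z)-yz\}\ge0 .
\]

\begin{theorem}\label{thm:select}
Under the assumptions of Theorem~\ref{thm:finite}, there are a constant $C_0$ and a sequence $w_n\to0$ such that, for every $n$, every $n$-player Nash equilibrium satisfies
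\[
|R^{(n)}-\bar R|+\|\bar Q^{(n)}-m\|\le\frac{C_0}n,\qquad \|Q^{(n)}-m\|\le\frac{C_0}{\sqrt n},\qquad \mathcal W_1\Big(\frac1n\sum_{i=1}^n\delta_{R^i},\,\mu^*\Big)\le w_n .
\]
One can take $w_n=C_0/n$ if $r_-=r_+$, or if $e(r)\ge c\operatorname{dist}(r,\{r_-,r_+\})^2$ on $[r_-,r_+]$ for some $c>0$.
\end{theorem}

The last sentence covers the fixed charge of Remark~\ref{rem:fixed}. The rate for $R^{(n)}$ cannot be improved in general. Indeed, if the domain of $p$ is $\{0,1\}$ and $s$ is such that $\bar R=1/2$, then $|R^{(n)}-\bar R|\ge1/(2n)$ for odd $n$.

\begin{remark}\label{rem:static}
Suppose that $0$, $1$ or $2$ units can be bought, at the prices $0$, $3a$ and $4a$. Then $\cZ(4a)=\{0,1,2\}$. For every subsidy with $\bar R\in(0,2)$, the MFG has a continuum of equilibria, and the finite games select one of them.

The analogous statement is false for static Cournot games. Let player $i$ choose $r^i\in\{0,1,2\}$ and pay $r^i(r^{(n)}-1)$. If $\sum_jr^j=n-1$, a deviation to $r$ changes this cost by $(r-r^i)(r-1)/n\ge0$. So every law on $\{0,1,2\}$ with mean $1$ is a limit of Nash equilibria; see \cite{Todd} on multiplicity in integer Cournot games. In our model such ties are excluded because the possibility of ramping makes $c\mapsto\cE_c(\xi)$ \emph{strictly} concave.
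\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Condition~\ref{cond}, existence of a mixed equilibrium and uniqueness of its flow require no convexity of the investment cost. Convexity matters for whether identical producers can all invest the same amount. In the unconstrained model they can do so at every subsidy exactly when the sum of the investment cost and the balancing cost $aR^2$ is convex. If moreover the price is affine, large finite markets concentrate on at most two project sizes, in proportions which do not depend on the Nash equilibrium played. We have not treated closed-loop equilibria, or selection under constraints or nonlinear prices.

\appendix
\section{Proofs of Theorems}

We start with three lemmas. For $c>0$, $N\in\HH^n$ and $z=(\zeta,\eta)\in\HH^n\times L^2$, put
\[
A_c(N;z)=c_1\|N\|^2+c\|IN+\zeta\|^2+\tau\|LN+\eta\|^2,\qquad \cE_c(z)=\min_NA_c(N;z).
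\]
We identify $\zeta$ with $(\zeta,0)$ and $\HH$ with $\HH^1$. We call $z$ \emph{centered} if $\bar z=0$.

\begin{lemma}\label{lem:E}
\begin{enumerate}
\item The minimizer $N_c(z)$ is unique, linear in $z$ and smooth in $c$. It commutes with integration over any set of private noises. If $z^1,\dots,z^n$ are centered and $z^i$ depends only on $(\omega^0,\omega^i)$, then $\cE_c(\sum_iz^i)=\sum_i\cE_c(z^i)$. Moreover $\cE_c(\xi)=\cE_c(\bar\xi)+\cE_c(\xi-\bar\xi)$.
\item If $\zeta\ne0$, then $IN_c(\zeta)+\zeta\ne0$, and $c\mapsto\cE_c(\zeta)$ is positive, strictly increasing and strictly concave.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M=c_1+\tau L^*L$. Then $N_c(z)=-(M+cI^*I)^{-1}(cI^*\zeta+\tau L^*\eta)$. Integration over a set of private noises is an orthogonal projection of $\HH^n$ and of $L^2$. By Fubini's theorem it commutes with $I$ and $L$, hence with their adjoints and with $N_c$. So $N_c(z)$ involves only the private noises on which $z$ depends, and it is centered if $z$ is. In particular, enlarging $n$ does not change $\cE_c(z)$. The two additivity statements follow, because centered elements attached to different producers are orthogonal to each other and to the elements which depend only on $\omega^0$.

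(ii) Let $K=IM^{-1}I^*$, $N=N_c(\zeta)$ and $X=IN+\zeta$. The first order condition $MN=-cI^*X$ gives $X=(1+cK)^{-1}\zeta\neq0$ and $\langle MN,N\rangle=-c\langle X,X-\zeta\rangle$. Therefore
\[
\cE_c(\zeta)=c\langle X,\zeta\rangle=\int\frac{c}{1+c\lambda}\,\sigma(d\lambda),
\]
where $\sigma$ is the spectral measure at $\zeta$ of the bounded nonnegative operator $K$. The range of $I$ is dense. Indeed, for $Y\in\HH^n$ the process $\varepsilon^{-1}\int_{(t-\varepsilon)_+}^tY_u\,du$ is the image under $I$ of $(Y_t-Y_{t-\varepsilon}\mathbf 1_{t>\varepsilon})/(\kappa_1\varepsilon)$, and it tends to $Y$ as $\varepsilon\to0$. Hence $I^*$ and $K$ are injective, and $\sigma$ is a nonzero measure on $(0,\infty)$. For $\lambda>0$, the integrand is positive, strictly increasing and strictly concave in $c$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $H(N,r)$ be the sum of $A_c(N;r\zeta)$ and a continuous affine function of $(N,r)$. A point $(N,R)$ with $p(R)<\infty$ minimizes $H+p$ if and only if $\nabla_NH(N,R)=0$ and
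\[
p(r)-p(R)+\partial_rH(N,R)(r-R)+\cE_c(\zeta)(r-R)^2\ge0\quad\text{for all }r.
\]
\end{lemma}

\begin{proof}
The condition $\nabla_NH(N,R)=0$ is necessary. When it holds,
\[
H(N',r)-H(N,R)=\partial_rH(N,R)(r-R)+A_c(N'-N;(r-R)\zeta),
\]
and it remains to minimize over $N'$.
\end{proof}

\begin{lemma}\label{lem:contact}
Let $\psi:\RR\to(-\infty,+\infty]$ be lower semicontinuous and not identically $+\infty$, with $\psi(r)/|r|\to\infty$ as $|r|\to\infty$. Then $\cZ_\psi(y)=\argmin_r\{\psi(r)-yr\}$ is nonempty and compact, and $y\in\partial\hat\psi(r)$ if and only if $r\in\conv\cZ_\psi(y)$.
\end{lemma}

\begin{proof}
The first claim follows from lower semicontinuity and growth. The largest affine minorant of $\psi$ with slope $y$ lies below $\hat\psi$. It agrees with $\hat\psi$ on $\cZ_\psi(y)$, hence on its convex hull, which proves the ``if'' part. Conversely, let $y\in\partial\hat\psi(r)$. Take $y_j>y$ with $y_j\to y$, and $z_j\in\cZ_\psi(y_j)$. Monotonicity of $\partial\hat\psi$ gives $z_j\ge r$. The sequence $(z_j)$ is bounded and its limit points lie in $\cZ_\psi(y)$, so $\max\cZ_\psi(y)\ge r$. In the same way $\min\cZ_\psi(y)\le r$.
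\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfg}]
Let $f(u)=F(u)+p(R)-sR$ on $\cA$, and $f=+\infty$ elsewhere in the separable Hilbert space $\HH\times\RR$. For a mixed strategy $\nu$, put
\[
\cJ(\nu)=\int f\,d\nu+\Psi(\bar Q(\nu)).
\]
By Condition~\ref{cond}(ii), $\Psi$ is finite, continuous and strictly convex on $\HH^0$, with G\^ateaux derivative $-\Pi(m)$. Since $\bar Q$ is continuous and affine, $\bar Q(\nu)=\bar Q(u^\nu)$, where $u^\nu=(N^\nu,R^\nu)\in\cA$ is the barycenter of $\nu$.

\medskip\noindent\textbf{Step 1. The equilibria are the minimizers of $\cJ$.}
Let $m=\bar Q(\nu)$. Suppose that $\nu$ minimizes $\cJ$, and let $f(u)<\infty$. Differentiating $\cJ((1-t)\nu+t\delta_u)$ at $t=0^+$ gives $C(u;m)\ge\int C(\cdot\,;m)\,d\nu$. So $\nu$ is concentrated on the minimizers of $C(\cdot\,;m)$. Conversely, if $\nu$ is an equilibrium, convexity of $\Psi$ gives, for every mixed strategy $\nu'$,
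\[
\cJ(\nu')-\cJ(\nu)\ge\int C(\cdot\,;m)\,d(\nu'-\nu)\ge0 .
\]

\noindent\textbf{Step 2. Existence of a minimizer and uniqueness of its flow.}
The quadratic part of $F$ is $A_{c_2}(N;R\xi)$, and $|R|\,\|\xi\|\le\|IN+R\xi\|+\|I\|\,\|N\|$ with $\xi\neq0$. Hence there are $\varepsilon,C_0>0$ such that
\begin{equation}\label{eq:coer}
f(u)\ge\varepsilon\|u\|^2-C_0 .
\end{equation}
The function $f$ is weakly lower semicontinuous, because $F$ is convex and continuous, $\cA$ is closed and convex, and $p$ is a lower semicontinuous function of one coordinate. Its sublevel sets are thus weakly compact. Use an orthonormal basis to identify $\HH\times\RR$ with the square summable sequences in the Polish space $\RR^{\mathbb N}$. This identification preserves Borel sets. Extended by $+\infty$, $f$ is bounded below and has compact sublevel sets in $\RR^{\mathbb N}$.

Let $(\nu_j)$ be a minimizing sequence. Since $\Psi$ has a continuous affine minorant, \eqref{eq:coer} shows that $\int\|u\|^2d\nu_j$ and $\int f\,d\nu_j$ are bounded. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\nu$ on $\RR^{\mathbb N}$, and $\int f\,d\nu\le\liminf\int f\,d\nu_j$. In particular $\nu$ is a mixed strategy. Each coordinate is uniformly integrable, so the bounded sequence $u^{\nu_j}$ converges coordinatewise, hence weakly, to $u^\nu$. As $\Psi\circ\bar Q$ is weakly lower semicontinuous, $\nu$ minimizes $\cJ$.

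If two minimizers had different flows, their average would have a smaller value of $\cJ$, by strict convexity of $\Psi$. This proves (i).

\medskip\noindent\textbf{Step 3. The role of $a$.}
Let $N^*=N_{c_2}(\xi)$. Since $RN^*$ minimizes $A_{c_2}(\cdot\,;R\xi)$,
\begin{equation}\label{eq:schur}
A_{c_2}(N;R\xi)=aR^2+A_{c_2}(N-RN^*;0).
\end{equation}
So $F(u)-aR^2$ is convex, and it is strictly convex on every line not parallel to $(N^*,1)$. In the direction $(N^*,1)$, the derivative of $\bar Q$ is $IN_{c_2}(\bar\xi)+\bar\xi$, which is nonzero by Lemma~\ref{lem:E} and Condition~\ref{cond}(iii). Therefore
\[
\Gamma(u):=F(u)-aR^2+\Psi(\bar Q(u))
\]
is strictly convex on $\HH\times\RR$. Let $\nu$ be a mixed strategy with investment law $\mu$. Expanding $F(u)-aR^2$ around $u^\nu$ and using \eqref{eq:schur}, we get
\begin{equation}\label{eq:J}
\cJ(\nu)=\Gamma(u^\nu)+\int\phi\,d\mu-sR^\nu+\int A_{c_2}\big(N-N^\nu-(R-R^\nu)N^*;0\big)\,d\nu .
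\end{equation}
If $\phi$ is convex, Jensen's inequality gives $\cJ(\nu)\ge\cJ(\delta_{u^\nu})$, so there is a pure minimizer. There is only one, because $\cJ(\delta_u)=\Gamma(u)+\phi(R)-sR$ is strictly convex in $u$. This proves (ii). If $\phi$ is strictly convex and $\nu$ is a minimizer, equality in Jensen's inequality forces $R=R^\nu$ $\nu$-almost surely. The last term of \eqref{eq:J} must vanish too, so $N=N^\nu$ $\nu$-almost surely. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) The function $\Gamma(\cdot,r)$ is continuous and strongly convex, so it has a unique minimizer $N(r)$, and $B(r)=\Gamma(N(r),r)$. Strict convexity of $\Gamma$ then gives strict convexity of $B$. Since $\hat\phi(r)\ge ar^2$, the function $\hat\phi(r)+B(r)-sr$ has a unique minimizer $\bar R$. As $B$ is finite, the sum rule for subdifferentials provides $y\in\partial\hat\phi(\bar R)$ with $s-y\in\partial B(\bar R)$. Lemma~\ref{lem:contact} gives \eqref{eq:y}.

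By \eqref{eq:J}, a mixed strategy with investment law $\mu$ of mean $r$ satisfies
\[
\cJ(\nu)\ge\int\big(\phi(z)-yz\big)\,\mu(dz)+\big(B(r)-(s-y)r\big),
\]
with equality if and only if $\nu$ is the image of $\mu$ under $R\mapsto(N(r)+(R-r)N^*,R)$. The first term on the right is minimal exactly when $\mu$ is carried by $\cZ(y)$, and the second exactly when $r=\bar R$. By \eqref{eq:y}, both can hold at once. This describes the minimizers of $\cJ$, which are the equilibria. The equilibrium attached to $\mu$ is pure exactly when $\mu=\delta_{\bar R}$.

(ii) Sufficiency is Theorem~\ref{thm:mfg}(ii). If $\phi$ is not convex, there are $z_1<r<z_2$ with $\phi(z_1),\phi(z_2)<\infty$ such that $\phi(r)$ lies strictly above the corresponding chord. Then $r$ belongs to no set $\cZ(y)$. It is interior to the domain of $\hat\phi$, so we can pick $y\in\partial\hat\phi(r)$. By Lemma~\ref{lem:contact}, $r$ lies in the open set $\conv\cZ(y)\setminus\cZ(y)$. Let $J$ be a nonempty open interval in this set. If $r'\in J$ and $s\in y+\partial B(r')$, then $\bar R=r'$, \eqref{eq:y} holds, and $\bar R\notin\cZ(y)$. The argument in (i) applies to any $y$ satisfying \eqref{eq:y}, so there is no pure equilibrium. These subsidies form a nondegenerate interval, because $B$ is finite and strictly convex.
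\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Freeze $m=\bar Q(N,R)$ and apply Lemma~\ref{lem:taylor}, with $c=c_2$ and $\zeta=\xi$, to the cost $C(\cdot\,;m)$ without the term $p$. At $(N,R)$,
\[
\nabla_NH=2c_1N+I^*(\Lambda+p_1/\kappa_1)+2\tau L^*P_T,\qquad\partial_rH=\langle\Lambda,\xi\rangle-s .
\]
Since $(I^*X)_t=\kappa_1\EE[\int_t^TX_u\,du\,|\,\mathcal F_t]$ and $(L^*\eta)_t=\delta(T-t)\EE[\eta\,|\,\mathcal F_t]$, the two conditions of the lemma are \eqref{eq:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfc}]
(i) The planner's cost is $\cJ$ with $\Psi^{\rm mfc}$ in place of $\Psi$. The function $\Psi^{\rm mfc}$ is strictly convex and locally bounded, hence continuous. Steps 2 and 3 of the proof of Theorem~\ref{thm:mfg}, and the proof of Theorem~\ref{thm:sharp}, describe the minimizers of $\cJ$ using only these properties.

(ii) On pure strategies the cost is $f(u)+\Psi^{\rm mfc}(\bar Q(u))$. It is weakly lower semicontinuous and coercive. By Step 3, it is strictly convex when $\phi$ is convex.

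(iii) Minimizing first over $N$ puts the restricted optima in bijection with $\cZ_\psi(s)$, where $\psi=\phi+B^{\rm mfc}$. By Lemma~\ref{lem:contact} and monotonicity of $\partial\hat\psi$, the intervals $\conv\cZ_\psi(s)$ have disjoint interiors. So at most countably many are nondegenerate, and none is if $\psi$ is strictly convex. Conversely, suppose that all of them are points. Let $r$ lie strictly between two points $z_1,z_2$ of the domain of $\psi$, and take $s\in\partial\hat\psi(r)$. Then $\cZ_\psi(s)=\{r\}$, so $\psi(r)$ lies strictly below the chord over $[z_1,z_2]$. Hence $\psi$ is strictly convex.
\end{proof}

For the results of Section~\ref{sec:finite}, the model is unconstrained and $\Pi_t(q)=h_t-\gamma q$. Write $g_0(c)=\cE_c(\bar\xi)$, $g_1(c)=\cE_c(\xi-\bar\xi)$ and $g=g_0+g_1$, so that $a=g(c_2)$. For $N\in\HH^0$ and $q=q_0+IN+r\bar\xi$, let
\[
G_c(N,r)=c_1\|N\|^2+p_1\langle1,\tilde N\rangle+c\|q\|^2-\langle2c_2D+h,q\rangle+c_2\|D\|^2+\tau\|LN+\bar\chi\|^2,
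\]
and define
\[
U^0_c(r)=\min_{N\in\HH^0}G_c(N,r),\qquad U^1_c(r)=\cE_c\big(r(\xi-\bar\xi),\chi-\bar\chi\big).
\]
Let $X^0(c,r)\in\HH^0$ be the optimal $q$ in the first problem. Let $X^1(c,r)\in\HH$ be the optimal $IN+r(\xi-\bar\xi)$ in the second, which is centered. Both optimal controls are obtained by applying $(M+cI^*I)^{-1}$ to a vector which is affine in each of $c$ and $r$. So $X^0$ and $X^1$ are smooth in $(c,r)$, and
\[
U^j_c(r)=g_j(c)r^2-l_j(c)r+U^j_c(0),\qquad j=0,1,
\]
with $g_j$ and $l_j$ smooth on $(0,\infty)$. Finally, with $F^i$ denoting the function $F$ for producer $i$, put
\[
\Phi(\mathbf N,\mathbf R)=\sum_{i=1}^n\Big[F^i(N^i,R^i)-\langle h,Q^i\rangle+\frac\gamma{2n}\|Q^i\|^2\Big]+\frac{\gamma n}2\|Q^{(n)}\|^2,\qquad V_n(\mathbf R)=\min_{\mathbf N}\Phi(\mathbf N,\mathbf R).
\]

\begin{lemma}\label{lem:affine}
\begin{enumerate}
\item $B$ and $B^{\rm mfc}$ are quadratic polynomials with the leading coefficients \eqref{eq:b}, and $\ell=l_0(c_2+\gamma/2)+l_1(c_2)$. The equilibrium flow is $m=X^0(c_2+\gamma/2,\bar R)$.
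\item Let $c'=c_2+\gamma/(2n)$ and $c''=c'+\gamma/2$. Then
\begin{equation}\label{eq:Vn}
V_n(\mathbf R)=nU^0_{c''}(R^{(n)})+g_0(c')\sum_i(R^i-R^{(n)})^2+\sum_i\Big[\Big(1-\frac1n\Big)U^1_{c'}(R^i)+\frac1nU^1_{c''}(R^i)\Big].
\end{equation}
At the minimizer, with $X^{1,i}$ denoting $X^1$ evaluated at $(\omega^0,\omega^i)$,
\begin{equation}\label{eq:Qn}
Q^{(n)}=X^0(c'',R^{(n)})+\frac1n\sum_iX^{1,i}(c'',R^i).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $\Psi$ and $\Psi^{\rm mfc}$ equal $-\langle h,m\rangle+\beta\|m\|^2$, with $\beta=\gamma/2$ and $\beta=\gamma$ respectively. Write $N=\bar N+\check N$. By orthogonality,
\[
F(N,r)-\langle h,\bar Q\rangle+\beta\|\bar Q\|^2=G_{c_2+\beta}(\bar N,r)+A_{c_2}\big(\check N;(r(\xi-\bar\xi),\chi-\bar\chi)\big).
\]
The minimum over $N$ is $U^0_{c_2+\beta}(r)+U^1_{c_2}(r)$, and $\bar Q=X^0(c_2+\beta,r)$ at the minimizer. The claims follow, since every equilibrium has barycenter $(N(\bar R),\bar R)$.

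(ii) Write $N^i=\bar N^i+\check N^i$ and $z^i=(R^i(\xi^i-\bar\xi),\chi^i-\bar\chi)$. Split $\Phi$ into its common and centered parts as in (i), and in each part separate the averages over $i$ from the deviations. This gives
\begin{align*}
\Phi={}&nG_{c''}(\bar N^{(n)},R^{(n)})+\sum_iA_{c'}\big(\bar N^i-\bar N^{(n)};(R^i-R^{(n)})\bar\xi\big)\\
&+nA_{c''}(\check N^{(n)};z^{(n)})+\sum_iA_{c'}\big(\check N^i-\check N^{(n)};z^i-z^{(n)}\big).
\end{align*}
All terms can be minimized separately. Indeed, by Lemma~\ref{lem:E}(i), the minimizers in the first line lie in $\HH^0$, those in the second line are centered, and within each sum they add up to zero. Since $\cE_c$ is a quadratic form, and by Lemma~\ref{lem:E}(i) again,
\[
\sum_i\cE_{c'}(z^i-z^{(n)})=\sum_iU^1_{c'}(R^i)-n\cE_{c'}(z^{(n)}),\qquad n\cE_c(z^{(n)})=\frac1n\sum_iU^1_c(R^i).
\]
This proves \eqref{eq:Vn}. Formula \eqref{eq:Qn} follows from $\check N^{(n)}=N_{c''}(z^{(n)})=\frac1n\sum_iN_{c''}(z^i)$.
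\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Step 1. Existence.}
Expanding $\|Q^{(n)}\|^2$ shows that $C^i$ differs from $\Phi+p(R^i)-sR^i$ by a quantity which does not depend on $(N^i,R^i)$. The function $\Phi+\sum_j(p(R^j)-sR^j)$ is weakly lower semicontinuous, and it is coercive as in \eqref{eq:coer}. So it has a minimizer, which is a Nash equilibrium. This proves (i).

\medskip\noindent\textbf{Step 2. A scalar Nash inequality.}
Let $(\mathbf N,\mathbf R)$ be any Nash equilibrium. Then $\nabla_{N^i}\Phi=0$ for every $i$, so $\mathbf N$ is the unique minimizer of the strongly convex function $\Phi(\cdot,\mathbf R)$. In particular $\mathbf R$ determines $\mathbf N$. The chain rule and \eqref{eq:Vn} give
\[
\partial_{R^i}\Phi(\mathbf N,\mathbf R)=\partial_iV_n(\mathbf R)=2(a+\varepsilon_n)R^i+2b_nR^{(n)}-\ell_n,
\]
where
\begin{gather*}
\varepsilon_n=g(c')-g(c_2)+\frac{g_1(c'')-g_1(c')}n,\qquad b_n=g_0(c'')-g_0(c'),\\
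\ell_n=l_0(c'')+\Big(1-\frac1n\Big)l_1(c')+\frac1nl_1(c'').
\end{gather*}
By Lemma~\ref{lem:E}(ii) and smoothness in $c$,
\begin{equation}\label{eq:coef}
\varepsilon_n>0,\qquad\inf_nb_n>0,\qquad\varepsilon_n+|b_n-b|+|\ell_n-\ell|=O(1/n).
\end{equation}
As a function of $(N^i,R^i)$ alone, $\Phi$ has quadratic part $A_{c_2+\gamma/n}(N^i;R^i\xi^i)$. Put $a_n=g(c_2+\gamma/n)$ and $y_n=\ell_n+s-2b_nR^{(n)}$. Lemma~\ref{lem:taylor} and the identity $2R(r-R)+(r-R)^2=r^2-R^2$ give, for all $i$ and $r$,
\begin{equation}\label{eq:nash}
0\le\phi(r)-\phi(R^i)+(2\varepsilon_nR^i-y_n)(r-R^i)+(a_n-a)(r-R^i)^2 .
\end{equation}
Now $c'$ is the midpoint of $c_2$ and $c_2+\gamma/n$, and $g$ is strictly concave. Therefore
\[
a_n-a<2\big(g(c')-g(c_2)\big)\le2\varepsilon_n .
\]
Inserting this in \eqref{eq:nash}, we obtain the strict inequality
\begin{equation}\label{eq:strict}
\phi(R^i)-\phi(r)<(y_n-2\varepsilon_nr)(R^i-r)\qquad\text{whenever }r\ne R^i\text{ and }\phi(r)<\infty .
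\end{equation}

\noindent\textbf{Step 3. Proof of (ii).}
Let $z\in\cZ(y')$. Then $\phi(R^i)-\phi(z)\ge y'(R^i-z)$, so \eqref{eq:strict} yields
\[
(y_n-y'-2\varepsilon_nz)(R^i-z)>0\qquad\text{whenever }R^i\ne z .
\]
The first factor does not depend on $i$. Hence all investments different from $z$ lie on the same side of $z$.

\medskip\noindent\textbf{Step 4. Proof of (iii).}
Suppose that $\phi$ is convex. Apply \eqref{eq:nash} at $R^i+t(r-R^i)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives
\[
0\le\phi(r)-\phi(R^i)+(2\varepsilon_nR^i-y_n)(r-R^i).
\]
Given two equilibria with investments $\mathbf R$ and $\tilde{\mathbf R}$, take $r=\tilde R^i$, add the symmetric inequality, and sum over $i$. We find
\[
0\le-2\varepsilon_n\sum_i(R^i-\tilde R^i)^2-2nb_n(R^{(n)}-\tilde R^{(n)})^2,
\]
so the two equilibria coincide.

If $\phi$ is not convex, choose $s$ as in Theorem~\ref{thm:sharp}(ii). Then $\mu^*$ is not a Dirac mass. By Theorem~\ref{thm:select}, whose proof below does not use this step, the investments in a Nash equilibrium are not all equal when $n$ is large. Exchanging two producers with different investments, together with their noises, gives a second equilibrium.
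\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
The constants below depend neither on $n$ nor on the equilibrium. By \eqref{eq:strict}, for $z\in\{r_-,r_+\}$,
\begin{equation}\label{eq:e}
0\le e(R^i)<(y_n-y-2\varepsilon_nz)(R^i-z)\qquad\text{whenever }R^i\neq z .
\end{equation}
By \eqref{eq:coef} and the definitions of $y_n$ and $y$,
\begin{equation}\label{eq:yy}
y_n-y=-2b_n(R^{(n)}-\bar R)+\big[\ell_n-\ell-2(b_n-b)\bar R\big]=-2b_n(R^{(n)}-\bar R)+O(1/n).
\end{equation}

\noindent\textbf{Step 1. The average investment.}
If $R^{(n)}>\bar R$, some $R^i$ exceeds $r_-$, and \eqref{eq:e} gives $y_n-y>2\varepsilon_nr_-\ge0$. If $R^{(n)}<\bar R$, some $R^i$ is smaller than $r_+$, and \eqref{eq:e} gives $y_n-y<2\varepsilon_nr_+$. In both cases \eqref{eq:coef} and \eqref{eq:yy} imply $|R^{(n)}-\bar R|=O(1/n)$, and then $|y_n-y|=O(1/n)$. Returning to \eqref{eq:e}, we get
\begin{equation}\label{eq:e2}
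e(R^i)\le\frac{C_0}n\operatorname{dist}(R^i,\{r_-,r_+\})\qquad\text{for all }i .
\end{equation}
Since $e$ grows at least quadratically, the $R^i$ are bounded uniformly in $i$ and $n$.

\medskip\noindent\textbf{Step 2. The production.}
By Lemma~\ref{lem:affine},
\[
\bar Q^{(n)}-m=X^0(c'',R^{(n)})-X^0(c_2+\gamma/2,\bar R),
\]
which is $O(1/n)$ because $X^0$ is smooth. The terms $X^{1,i}(c'',R^i)$ in \eqref{eq:Qn} are mutually orthogonal and uniformly bounded in norm. So their average has norm $O(n^{-1/2})$.

\medskip\noindent\textbf{Step 3. The investment law.}
Let $\mu_n=\frac1n\sum_i\delta_{R^i}$. If $r_-=r_+=\bar R$, Theorem~\ref{thm:finite}(ii) shows that the nonzero numbers $R^i-\bar R$ all have the same sign. Hence $\mathcal W_1(\mu_n,\mu^*)=|R^{(n)}-\bar R|=O(1/n)$.

Otherwise $r_-<\bar R<r_+$, and $R^{(n)}\in(r_-,r_+)$ for large $n$. Then some investment exceeds $r_-$ and some investment is smaller than $r_+$. By Theorem~\ref{thm:finite}(ii), all investments lie in $[r_-,r_+]$. The function $e$ is lower semicontinuous and positive on $(r_-,r_+)$, so it is bounded away from zero on compact subsets of this interval. By \eqref{eq:e2},
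\[
\Delta_n:=\max_i\operatorname{dist}(R^i,\{r_-,r_+\})\longrightarrow0
\]
uniformly over the equilibria. Under the quadratic lower bound on $e$, \eqref{eq:e2} gives $\Delta_n=O(1/n)$. Moving each $R^i$ to the nearer of $r_\pm$ changes $\mu_n$ by at most $\Delta_n$ in $\mathcal W_1$, and its mean by at most $\Delta_n$. The distance between two laws on $\{r_-,r_+\}$ is the distance between their means. Therefore $\mathcal W_1(\mu_n,\mu^*)\le2\Delta_n+|R^{(n)}-\bar R|$. The finitely many remaining values of $n$ are covered by the uniform bound on the $R^i$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:alow}]
We may assume $T>\pi/\alpha$. Let $T'\in(T-\pi/\alpha,T]$ be a zero of $\cos(\alpha t)$. Both $\sin^2(\alpha t)$ and $\cos^2(\alpha t)$ have integral $T'/2$ over $[0,T']$. Since $\EE\xi_t=\kappa_2\sin(\alpha t)$, integration by parts and the Cauchy--Schwarz inequality give, for every $N\in\HH$,
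\[
\frac{\kappa_2T'}2=\EE\int_0^{T'}\Big[(IN+\xi)_t\sin(\alpha t)-\frac{\kappa_1}\alpha N_t\cos(\alpha t)\Big]dt\le\Big[A_{c_2}(N;\xi)\,\frac{T'}2\Big(\frac1{c_2}+\frac{\kappa_1^2}{c_1\alpha^2}\Big)\Big]^{1/2}.
\]
It remains to square this inequality and minimize over $N$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:anylaw}]
Let the common noise be a uniform variable $D$ on $[0,1]$, revealed just after the investment, and let the demand be constant equal to $D$. Take no private noise, $\xi\equiv1$, $c_1=c_2=\kappa_1=1$, $q_0=\tilde n_0=p_1=\tau=s=0$, and $\cA=\{(N,R):\tilde N\ge0\}$. For fixed $R$, the unique minimizer of $F$ under this constraint is
\[
\tilde N_t=(D-R)_+\,x_t,\qquad x_t=1-\frac{\cosh(T-t)}{\cosh T}.
\]
Indeed, this is the unconstrained minimizer when $D\ge R$, and $\tilde N=0$ is optimal when $D<R$. The minimal value $v(R)$ is continuous. Let $p=\max_{[0,1]}v-v$ on $[0,1]$ and $p=+\infty$ elsewhere. At a zero price of electricity, every $R\in[0,1]$ is then optimal.

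Given a law $\mu$ on $[0,1]$, put $m^\mu_t=\int\big(R+(D-R)_+x_t\big)\mu(dR)$ and $\Pi_t(q)=m^\mu_t-q$. The price vanishes along $m^\mu$, so $\mu$ is an equilibrium investment law. By Theorem~\ref{thm:mfg}(i), any other equilibrium has the same flow, hence a zero price, and its investment law $\mu'$ satisfies $m^{\mu'}=m^\mu$. Since $x$ is not constant, $\int(d-R)_+\,\mu'(dR)=\int(d-R)_+\,\mu(dR)$ for almost every $d\in[0,1]$, and so for every such $d$. Taking right derivatives in $d$ gives $\mu'=\mu$.
\end{proof}

\end{document}
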